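# Random Subspace Forecasts Correct Their Own Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random subspace methods average the forecasts of regressions on randomly chosen or randomly weighted predictors. We derive their exact asymptotic mean squared forecast error when the subspace dimension is proportional to the sample size. The data may be nonlinear, non-Gaussian and nonstationary, with feedback from the target, and the predictors may far outnumber the observations. The forecast turns out to be a generalized least squares forecast, plus a data-dependent correction for the most recent errors, plus noise whose variance we determine. In factor models with drifting loadings and stochastic volatility, the correction is a Kalman filter. If the target shares the instabilities of a large panel, a suitable subspace dimension attains the accuracy of a forecaster who knows the model and observes its factors and volatilities. Averages of constant-parameter regressions can therefore beat the best fixed linear predictor.

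*Keywords:* random subspace, complete subset regression, instability, Kalman filter

*JEL codes:* C32, C38, C53, C55

## 1 Introduction

Macroeconomic forecasters have many predictors and short samples. One remedy is to average many regressions, each on $k$ randomly chosen predictors (Elliott et al., 2013) or on $k$ random combinations of them. Boot and Nibbering (2017), henceforth BN, find that random subsets beat principal components for 89% of the FRED-MD series. They also find that $k$ should be large, and remark that instabilities do the methods no disproportionate harm.

BN bound the mean squared forecast error (MSFE) for mixing data with a fixed number of predictors. Their argument rests on the asymptotic independence of the latest predictors and the estimation error. In their application, however, $k$ is a sizable fraction of the sample size $T$, and one exercise has 781 regressors for 174 observations.

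We determine the MSFE when $k$ is proportional to $T$, under conditions on mixing, moments and multicollinearity only. Independence fails in this regime, and we identify the effect of its failure. Every subspace regression overfits the last few observations. When these resemble the forecast origin, part of their errors is carried into the forecast. This effect is common to all subspaces, so it survives averaging. Its weights remain random in the limit and respond to the current state of the panel.

We then solve the formula for an unstable factor model. There the correction is the Kalman filter for the instabilities present in the panel, and $k$ sets its signal-to-noise ratio. The methods thus make on their own the kind of correction that Clements and Hendry (1996) and Liu and Vasnev (2026) add deliberately.

Exact risks of subspace averages are known for an independent test observation. LeJeune et al. (2020) treat independent isotropic Gaussian data, and Patil and LeJeune (2024) treat asymptotically free sketches. Ing and Wei (2003) study forecasts of the estimation series itself, for autoregressions whose order is small relative to $T$. Boot and Keijsers (2025) give convergence rates for random projections in factor models with $k=o(T)$.

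Closest to this paper, Atanasov et al. (2024) derive the risk of ridge regression at a test point that is correlated with the sample. Their predictors are Gaussian with a separable covariance and independent of the errors. Mikusheva and Sølvsten (2024) show that feedback biases least squares with many regressors. Our result needs no distributional model. Section 4.3 shows that it cannot be obtained by reduction to a Gaussian model with the same autocovariances.

Two earlier observations anticipate our factor model results. Jacot et al. (2020) show that averaged Gaussian random feature regressions approximate kernel ridge regression. Nagel (2025) notes that random features of persistent predictors yield recency-weighted averages of past returns.

The proof uses leave-one-out arguments (Silverstein and Bai, 1995), fixed point arguments related to those of Louart and Couillet (2018), and blocking, as used for spectral distributions by Banna et al. (2015). For independent rows, weights that depend on each row's leverage appear in El Karoui (2009) and Niu et al. (2025). The main new step shows that blocking preserves an individual end-of-sample forecast.

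Section 2 defines the forecasts and Section 3 states the results. Section 4 works through examples, and Section 5 closes. All proofs are in the appendix.

## 2 Methods

Let $z_t=(w_t',x_t')'$, where the $p_w$ variables $w_t$ enter every regression and $x_t$ holds $p_x$ further predictors. Put $p=p_w+p_x$. We call $(y_{t+1},z_t)$ row $t$. Rows $0,\dots,T-1$ are stacked in $Y$ and $Z$, and we forecast $y_{T+1}$ from $z_T$. No regression model is assumed to hold.

### 2.1 Random subspace forecasts

Draw a $p_x\times k$ matrix $R$ independently of the data. In *random subset regression*, its columns are coordinate vectors sampled uniformly without replacement. In *random projection regression*, its entries are independent standard normal. With $S_R=\operatorname{diag}(I_{p_w},R)$, the forecast and its MSFE are

$$\hat y_{T+1}=\mathrm E_R\big[z_T'S_R(S_R'Z'ZS_R)^{-1}S_R'Z'Y\big],\qquad \rho(k)=\mathrm E(y_{T+1}-\hat y_{T+1})^2. \tag{1}$$

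### 2.2 An error-correcting forecast

Cut the estimation sample into consecutive blocks $b=1,\dots,n$ with lengths between $\ell$ and $2\ell$, where $\ell$ is a small power of $T$. Write $(Y_b,Z_b)$ for the data in block $b$. Define nonrandom matrices $F$ and $Q$ by

$$\Omega_b=I+Z_bQZ_b',\qquad F=\sum_b\mathrm E[Z_b'\Omega_b^{-1}Z_b],\qquad Q=\mathrm E_R\big[S_R(S_R'FS_R)^{-1}S_R'\big]. \tag{2}$$

The associated coefficients and errors are

$$\beta^*=Q\sum_b\mathrm E[Z_b'\Omega_b^{-1}Y_b],\qquad U_b=Y_b-Z_b\beta^*. \tag{3}$$

Thus $\beta^*$ averages population generalized least squares coefficients over the subspaces, with $\Omega_b$ in the role of the error covariance. The forecast that goes with this covariance (Goldberger, 1962) is

$$y^*_{T+1}=z_T'\beta^*+\psi'U_n,\qquad \psi=\Omega_n^{-1}Z_nQz_T. \tag{4}$$

It depends on the sample only through the last block and $z_T$.

Finally, let $z_T^*=z_T-Z_n'\psi$, and let $V$ solve the linear equation

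$$V=Q\sum_b\mathrm E\big[Z_b'\Omega_b^{-1}(U_bU_b'+Z_bVZ_b')\Omega_b^{-1}Z_b\big]Q. \tag{5}$$

## 3 Theoretical results

The dimensions and the distribution of the data may change with $T$. Let $\Sigma=\mathrm E[Z'Z]/T$ be positive definite, and let $\Delta,\Delta_q$ denote constants that do not depend on $T$. The absolute regularity coefficient $\mu(j)$ is the largest, over $t$, total variation distance between the joint law of the rows up to $t$ and the rows from $t+j$ onward, and the product of these two laws.

**A1** *There are integers $g=T^{o(1)}$ such that $\mu(g)$ vanishes faster than every power of $T$.*

**A2** *For all $q$, $t$ and $a$, $\mathrm E|y_{t+1}|^q\le\Delta_q$ and $\mathrm E|a'z_t|^q\le\Delta_q(a'\Sigma a)^{q/2}$.*

**A3** *There is $\eta\in(0,1/2)$ such that, for all $q$ and $\epsilon>0$,*
$$\mathrm E\big\|T\,\Sigma^{1/2}S_R(S_R'Z_H'Z_HS_R)^{-1}S_R'\Sigma^{1/2}\big\|^q=O(T^\epsilon),$$
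*uniformly over sets $H$ of at least $(1-\eta)T$ estimation dates.*

A1 lets the mixing time grow slowly, as it does in large autoregressive panels. A2 places no restriction on the eigenvalues of $\Sigma$, so strong factors are allowed. A3 excludes severe multicollinearity within the subspace regressions. It has the following primitive sufficient condition, proved in Appendix A.5.

**Lemma 1** *Let A1–A2 hold and $p_w+k\le(1-2\eta)T$. Write $z_t=(c_t',v_t')'$, where $c_t$ is a possibly empty part of $w_t$, such as an intercept, that satisfies A3 by itself. Let $\mathcal C$ be a $\sigma$-field that determines all $c_t$. Suppose that, whenever $T^{-1}\sum_{t<T}\mathrm E(a'v_t)^2=1$, each $a'v_t$ has conditional density at most $\Delta$ given $\mathcal C$ and $a'v_0,\dots,a'v_{t-1}$. Then A3 holds.*

### 3.1 Exact MSFE

**Theorem 1** *There is an absolute constant $\kappa_0>0$ with the following property. Let A1–A3 hold and $\ell=\lfloor T^\kappa\rfloor$ with $0<\kappa\le\kappa_0$. For both random subspace methods and all large $T$, system (2) has exactly one solution with $F$ positive definite, and (5) has exactly one symmetric solution. Moreover,*

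$$\rho(k)=\mathrm E(y_{T+1}-y^*_{T+1})^2+\mathrm E[z_T^{*\prime}Vz_T^*]+O(\ell^{-1/9}), \tag{6}$$

$$\mathrm E(\hat y_{T+1}-y^*_{T+1})^2=\mathrm E[z_T^{*\prime}Vz_T^*]+O(\ell^{-1/9}). \tag{7}$$

Appendices A.1–A.4 contain the proof.

With $p$ fixed, as in BN, we have $\Omega_b\to I$ and $\psi\to0$. With $k$ proportional to $T$, the entries $z_s'Qz_t$ can be of order one. The diagonal of $\Omega_b$ then discounts turbulent dates, and its off-diagonal entries filter the data.

No stationarity is assumed, so row $T$ can be replaced by a later row. Direct multi-step forecasts are therefore covered. Lemma 2 below also shows that using $N$ independent draws of $R$ adds only $O(T^\epsilon/N)$ to the MSFE, for every $\epsilon>0$.

The remainder in (6) is additive and its exponent is not optimized. The theorem does not resolve the terms of order $1/T$ studied by BN. Its moment and mixing conditions are also stronger than theirs.

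### 3.2 Many predictors

Each subspace regression estimates a number of coefficients proportional to $T$. Averaging can nevertheless remove all noise around (4).

**Corollary 1** *In Theorem 1, suppose that all but the $r$ largest eigenvalues of $\Sigma$ lie within a factor $\Delta$ of each other. If $p_w+r\le T^{1-c}$ and $p_x\ge T^{1+c}$ for some $c>0$, and $\kappa$ is small enough, then $\mathrm E(\hat y_{T+1}-y^*_{T+1})^2\to0$.*

This is proved in Appendix A.6.

### 3.3 Unstable factor models

Let the predictors follow

$$x_{it}=\Lambda_i'f_t+e_{it},\qquad e_{it}=\pi_t'\xi_{it}. \tag{8}$$

The coordinates of $\xi_{it}$ are independent stationary Gaussian AR(1) processes with unit variance and fixed coefficients $\varrho_j\in(-1,1)$. They are independent across $i$ and independent of the *common variables* $(y_{t+1},w_t,f_t,\pi_t)_t$. Neither $f_t$ nor $\pi_t$ is observed.

A constant entry of $\pi_t$ gives persistent idiosyncratic components. An entry equal to a factor gives drifting loadings. A random entry with $\varrho_j=0$ gives common stochastic volatility. With $\bar w_t=(w_t',f_t')'$, we assume the following.

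**B1** *The common variables have fixed dimension, uniformly bounded moments of each order, and absolute regularity coefficients that decay geometrically, uniformly in $T$.*

**B2** *$|\pi_{1t}|\ge1/\Delta$. For sets $H$ of at least $T/2$ dates, the inverse of $T^{-1}\sum_{t\in H}\bar w_t\bar w_t'$ has moments of each order that are uniformly $O(1)$.*

**B3** *$\|\Lambda_i\|\le\Delta$, $\Lambda'\Lambda/p_x\succeq I/\Delta$, and $T\le p_x\le T^\Delta$.*

The target may have breaks, and $w_t$ may contain its lags. Given the common variables, $e_{is}$ and $e_{it}$ have covariance
$$C_{st}=\sum_j\pi_{js}\pi_{jt}\varrho_j^{|s-t|}.$$
Let $C_b$ be this matrix on block $b$, and let $C_{nT}$ be the vector of covariances between block $n$ and date $T$. For fixed $\lambda>0$, define

$$\Gamma_b=I+\lambda C_b,\qquad \bar\beta=\Big(\sum_b\mathrm E[\bar W_b'\Gamma_b^{-1}\bar W_b]\Big)^{-1}\sum_b\mathrm E[\bar W_b'\Gamma_b^{-1}Y_b],\qquad \bar U_b=Y_b-\bar W_b\bar\beta,$$

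$$y^K_{T+1}=\bar w_T'\bar\beta+\bar\psi'\bar U_n,\qquad \bar\psi=\lambda\Gamma_n^{-1}C_{nT}. \tag{9}$$

This is the Kalman filter forecast, started at the beginning of the last block, for the model $y_{t+1}=\bar w_t'\bar\beta+\sqrt\lambda\,\pi_t'\xi_{0t}+\varepsilon_{t+1}$. Here $\xi_0$ is another copy of $\xi_i$, and $\varepsilon_{t+1}$ is standard Gaussian white noise.

**Theorem 2** *Let (8) and B1–B3 hold, take $\ell$ as in Theorem 1, and set $k=\lfloor\sum_b\mathrm E\operatorname{tr}(I-\Gamma_b^{-1})\rfloor$. For both methods,*

$$\rho(k)=\mathrm E(y_{T+1}-y^K_{T+1})^2+\omega+o(1),\qquad \mathrm E(\hat y_{T+1}-y^K_{T+1})^2=\omega+o(1),$$

*where*

$$\omega=\nu\,\mathrm E[C_{TT}-2\bar\psi'C_{nT}+\bar\psi'C_n\bar\psi],\qquad \nu=\frac{\lambda^2\sum_b\mathrm E[\bar U_b'\Gamma_b^{-1}C_b\Gamma_b^{-1}\bar U_b]}{p_x-\sum_b\mathrm E\operatorname{tr}[(I-\Gamma_b^{-1})^2]}.$$

*Furthermore, $\omega=O(T/p_x)$.*

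**Corollary 2** *In Theorem 2, let $(\bar w_t,\pi_t)$ be stationary with a law that does not depend on $T$, and let*
$$y_{t+1}=\bar w_t'\beta+\alpha\,\pi_t'\xi_{0t}+\sigma\varepsilon_{t+1},\qquad \alpha,\sigma>0,$$
*with $\xi_0$ and $\varepsilon$ independent of each other and of all other processes. Take $\lambda=\alpha^2/\sigma^2$ and let $p_x/T\to\infty$. Then $\rho(k)$ converges to the smallest MSFE available to a forecaster who knows all parameters, the whole path of $(\bar w_t,\pi_t)$, and the infinite past of $y$ and $x$.*

Both results are proved in Appendix A.7. Theorem 2 holds whatever the dynamics of the target. Optimality requires that the target shares the instabilities of the panel, up to scale and white noise. In that case the single choice of $k$ replaces the estimation of the factors, volatilities and drift parameters.

## 4 Examples

The examples are analytical. We report no simulations or new empirical results.

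### 4.1 Independent observations

Let $x_t$ be independent $N(0,I)$ vectors and $y_{t+1}=x_t'\beta+\sigma\varepsilon_{t+1}$. Let $k$, $p_x$ and $T$ be proportional, with $k/T$ bounded away from one. Up to negligible terms, (2)–(4) give $\Omega_b=\frac{T}{T-k}I$, $\psi=0$ and $\beta^*=(k/p_x)\beta$. Then

$$\rho(k)=\frac{\sigma^2+(1-k/p_x)^2\|\beta\|^2}{1-k^2/(p_xT)}+o(1),$$

which agrees with LeJeune et al. (2020).

### 4.2 Irrelevant persistent predictors

In Theorem 2, take an intercept, no factors, $\pi_t=1$ and $p_x/T\to\infty$. The predictors are then AR(1) series with coefficient $\varrho\in(0,1)$, independent of the target. Define $\theta\in(0,\varrho)$ by the spectral factorization

$$1+\frac{\lambda(1-\varrho^2)}{|1-\varrho e^{\mathrm iu}|^2}=\frac\varrho\theta\,\frac{|1-\theta e^{\mathrm iu}|^2}{|1-\varrho e^{\mathrm iu}|^2}. \tag{10}$$

Szegő's limit theorem and the geometric convergence of finite ARMA(1,1) predictors give

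$$\frac kT\to\frac{(\varrho-\theta)(1-\varrho\theta)}{\varrho(1-\theta^2)},\qquad \hat y_{T+1}=\bar\beta+(\varrho-\theta)\sum_{j<T}\theta^j(y_{T-j}-\bar\beta)+o_p(1).$$

If we next let $\varrho\to1$ at a fixed ratio $k/T$, this becomes exponential smoothing with smoothing constant $2k/(T+k)$. For $\varrho=0.95$ and $k/T=0.15$, we get $\theta\approx0.73$. The filter then absorbs about 81% of a level shift in the target, although no predictor carries information about that shift.

### 4.3 Beating the best linear predictor

In Corollary 2, omit $w_t$ and let $\pi_t=f_t$ be independent random signs, with $\varrho\in(0,1)$. The error $\alpha f_t\xi_{0t}+\sigma\varepsilon_{t+1}$ is white noise. It is uncorrelated with the factor and the predictors at all leads and lags.

Every fixed linear combination of past data therefore has MSFE at least $\alpha^2+\sigma^2$. For Gaussian data with the same autocovariances, this bound applies to every forecasting method.

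Given the signs, however, the error is an AR(1) process plus noise, up to known signs. Corollary 2 and (10) give $\rho(k)\to\sigma^2\varrho/\theta$. This is strictly below $\alpha^2+\sigma^2$, and it tends to $\sigma^2$ as $\varrho\to1$. No formula based on second moments alone can therefore replace (6).

## 5 Conclusion

When the subspace dimension is proportional to the sample size, random subspace methods both shrink coefficients and correct their recent errors. Theorem 1 quantifies both effects without a distributional model. In unstable factor models the correction is a Kalman filter, and it can be optimal. This gives a mechanism for the robustness and the large subspace dimensions reported by BN. Whether it accounts for their empirical findings remains to be tested. Unit roots and polynomial tails lie outside our assumptions.

## References

Atanasov, A., Zavatone-Veth, J. A., and Pehlevan, C. (2024). Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

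Banna, M., Merlevède, F., and Peligrad, M. (2015). On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries. *Stochastic Processes and their Applications*, 125:2700–2726.

Boot, T. and Keijsers, B. (2025). Diffusion index forecasts under weaker loadings: PCA, ridge regression, and random projections. arXiv:2506.09575.

Boot, T. and Nibbering, D. (2017). Forecasting using random subspace methods. Tinbergen Institute Discussion Paper 2016-073/III, revised.

Chen, R. Y., Gittens, A., and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 1:2–20.

Clements, M. P. and Hendry, D. F. (1996). Intercept corrections and structural change. *Journal of Applied Econometrics*, 11:475–494.

El Karoui, N. (2009). Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. *Annals of Applied Probability*, 19:2362–2405.

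Elliott, G., Gargano, A., and Timmermann, A. (2013). Complete subset regressions. *Journal of Econometrics*, 177:357–373.

Goldberger, A. S. (1962). Best linear unbiased prediction in the generalized linear regression model. *Journal of the American Statistical Association*, 57:369–375.

Ing, C.-K. and Wei, C.-Z. (2003). On same-realization prediction in an infinite-order autoregressive process. *Journal of Multivariate Analysis*, 85:130–155.

Jacot, A., Şimşek, B., Spadaro, F., Hongler, C., and Gabriel, F. (2020). Implicit regularization of random feature models. *ICML*.

LeJeune, D., Javadi, H., and Baraniuk, R. G. (2020). The implicit regularization of ordinary least squares ensembles. *AISTATS*.

Liu, C.-A. and Vasnev, A. L. (2026). Corrected forecast combinations. arXiv:2601.09999.

Louart, C. and Couillet, R. (2018). Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295.

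Mikusheva, A. and Sølvsten, M. (2024). Linear regression with weak exogeneity. arXiv:2308.08958.

Nagel, S. (2025). Seemingly virtuous complexity in return prediction. Working paper.

Niu, C., Liao, Z., Ling, Z., and Mahoney, M. W. (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.

Patil, P. and LeJeune, D. (2024). Asymptotically free sketched ridge ensembles: Risks, cross-validation, and tuning. arXiv:2310.04357.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54:175–192.

## A Proofs

### A.1 Preliminaries

Replace $z_t$ by $\Sigma^{-1/2}z_t$ and $S_R$ by $\Sigma^{1/2}S_R$, so that $\Sigma=I$. This leaves (6) and (7) unchanged. The proof of Theorem 1 uses only that $S_R$ is $\operatorname{diag}(I,R)$ premultiplied by a fixed matrix of full column rank. Let $P$ be the orthogonal projection on its column space, which has dimension $d=p_w+k\le T$.

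**Orders.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_1$ for the trace norm.

- $X=\tilde O(a)$ means $(\mathrm E\|X\|^q)^{1/q}=O(T^\epsilon a)$ for all $q$ and $\epsilon>0$, uniformly in the indices involved.
- $X=O_\ell(a)$ means $X=\tilde O(\ell^Ca)$ for an absolute constant $C$ that may change between lines.

These orders multiply by Hölder's inequality, and they are preserved by maxima over polynomially many terms. Only finitely many values of $C$ occur, and $\kappa_0$ is chosen small relative to all of them. By A1 and A2, $g=\tilde O(1)$ and $Pz_t=\tilde O(\sqrt T)$.

**A negligible ridge term.** For $H\subseteq H_0=\{0,\dots,T-1\}$, put

$$G_H=S_R\big(S_R'(I+Z_H'Z_H)S_R\big)^{-1}S_R',\qquad \beta_H=G_HZ_H'Y_H,\qquad r_t(H)=y_{t+1}-z_t'\beta_H.$$

If $\beta^{LS}$ is the subspace least squares coefficient, then $\beta^{LS}-\beta_{H_0}=G_{H_0}\beta^{LS}$. By A3, the ridge term therefore changes the forecast by $\tilde O(T^{-1/2})$. We work with $\beta_{H_0}$ from now on.

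Because $\|G_H\|\le1$, all quantities below have polynomially bounded moments under any joint law of the rows with the given marginals. Changing the law by $O(T\mu(g))$ in total variation thus changes these moments by less than any power of $T$. We call this *coupling*.

For $J\subseteq H$ and $H'=H\setminus J$, the normal equations give

$$\beta_H-\beta_{H'}=G_H\sum_{s\in J}z_sr_s(H')=G_{H'}\sum_{s\in J}z_sr_s(H),\qquad G_{H'}-G_H=G_{H'}Z_J'Z_JG_H. \tag{11}$$

**Basic bounds.** Call $H$ *large* if it omits at most $\eta'T$ dates, for some fixed $\eta'<\eta$. For large $H$,

$$G_H=\tilde O(1/T),\qquad\beta_H=\tilde O(1),\qquad ZP=\tilde O(\sqrt T). \tag{12}$$

The first bound follows from A3, and the second from $\|G_HZ_H'\|^2\le\|G_H\|$.

For the third, split the dates into residue classes modulo $g$ and couple each class with independent rows. Conditionally on $R$, apply the following inequality to $W_t=Pz_tz_t'P$. For independent positive semidefinite matrices of order $d$,
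$$\Big(\mathrm E\Big\|\sum_tW_t\Big\|^q\Big)^{1/q}\le2\Big\|\sum_t\mathrm EW_t\Big\|+C(q+\log d)\big(\mathrm E\max_t\|W_t\|^q\big)^{1/q}$$
(Chen et al., 2012, Theorem A.1).

Next, let $v$ lie in the range of $P$ and depend only on $R$ and on rows at distance at least $g$ from $s$. Coupling and A2 give, for $a$ between two fixed powers of $T$,

$$v=\tilde O(a)\quad\Longrightarrow\quad z_s'v=\tilde O(a). \tag{13}$$

**The independent-block process.** Give each block its original law, with row $T$ attached to block $n$, and make the blocks independent. This process satisfies A1 and A2.

Let the *gap set* $D$ consist of the last $g$ dates of each block $b<n$. The laws of the rows outside $D$ under the two processes differ by at most $n\mu(g)$. Since $|D|\le gT/\ell=o(T)$ and $G_H\preceq G_{H\setminus D}$, coupling shows that (12) and (13) also hold for the independent-block process. The next two lemmas therefore apply to both processes.

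### A.2 Dependence between predictor and estimation error

Fix a large set $H$ and a date $t\le T$. Define the weights
$$a_s=1\{s=t\}-1\{s\in H\}\,z_s'G_Hz_t.$$
Then $\|a\|\le1+(z_t'G_Hz_t)^{1/2}=\tilde O(1)$.

Let $J_j$ be the set of dates within distance $jg$ of $t$. By (11), for every $j$,

$$r_t(H)=\sum_{s\in J_j}a_s\,r_s(H\setminus J_j),\qquad G_Hz_t=\sum_{s\in J_j}a_s\,G_{H\setminus J_j}z_s. \tag{14}$$

The weights do not depend on $j$, so we may choose $j$ after seeing them. Among the layers $J_j\setminus J_{j-1}$, $1\le j\le L$, one carries weights of norm at most $\|a\|/\sqrt L$.

Suppose that $X_{sj}=\tilde O(x)$ for $s\in J_{j-1}$ and $X_{sj}=\tilde O(x')$ for $s\in J_j\setminus J_{j-1}$. Choosing that layer and applying the Cauchy–Schwarz inequality gives

$$\min_{1\le j\le L}\Big\|\sum_{s\in J_j}a_sX_{sj}\Big\|=\tilde O\big(x\sqrt L+x'/\sqrt L\big). \tag{15}$$

**Lemma 2** *For all large $H$ and all $t\le T$, $r_t(H)=\tilde O(1)$.*

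*Proof.* By (12), $r_t(H)=\tilde O(T^{1/2})$. Suppose the bound $\tilde O(T^\gamma)$ holds for all large sets and all dates, with $0<\gamma\le1/2$. Take $L=\lceil T^\gamma\rceil$. The sets $H\setminus J_j$ with $j\le L$ are still large.

For $s\in J_{j-1}$, (13) gives $r_s(H\setminus J_j)=\tilde O(1)$. Hence (14) and (15), with $x=1$ and $x'=T^\gamma$, give $r_t(H)=\tilde O(T^{\gamma/2})$. Finitely many repetitions bring the exponent below any $\epsilon>0$. ∎

**Lemma 3** *With $H^\circ=H_0\setminus D$, $r_T(H_0)-r_T(H^\circ)=\tilde O(\ell^{-1/8})$.*

*Proof.* Take $t=T$, and let $a$ and $a^\circ$ be the weights for $H_0$ and $H^\circ$. For $L\le\lceil\sqrt\ell\rceil$ and large $T$, the window $J_L$ does not meet $D$.

We first show that the gaps receive little weight. By (14),
$$a_D=-\sum_{s\in J_j}a_s\,Z_DG_{H_0\setminus J_j}z_s.$$
Each vector $Z_DG_{H_0\setminus J_j}z_s$ has squared norm at most $z_s'G_{H_0\setminus J_j}z_s=\tilde O(1)$. For $s\in J_{j-1}$, its entries are $\tilde O(T^{-1/2})$ by (13), so its norm is $\tilde O(\ell^{-1/2})$. Thus (15) with $L=\lceil\sqrt\ell\rceil$ gives $a_D=\tilde O(\ell^{-1/4})$.

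By (11), $a_s-a_s^\circ=-z_s'G_{H^\circ}Z_D'a_D$ for $s\in H^\circ$. By (12), the restriction of $a-a^\circ$ to dates outside $D$ therefore has norm $\tilde O(\ell^{-1/4})$.

Now let $v_j=\beta_{H_0\setminus J_j}-\beta_{H^\circ\setminus J_j}$. By (11) and Lemma 2,
$$\|v_j\|^2\le\|G_{H_0\setminus J_j}\|\sum_{s\in D}r_s(H^\circ\setminus J_j)^2=\tilde O(1/\ell).$$
Hence $z_s'v_j=\tilde O(\ell^{-1/2})$ for $s\in J_{j-1}$, by (13). For all $s$, $z_s'v_j$ is a difference of two residuals and is $\tilde O(1)$.

Finally, (14) gives
$$r_T(H_0)-r_T(H^\circ)=\sum_{s\in J_j}(a_s-a_s^\circ)\,r_s(H_0\setminus J_j)-\sum_{s\in J_j}a_s^\circ\, z_s'v_j.$$
The first sum is $\tilde O(\sqrt L\,\ell^{-1/4})$ simultaneously for all $j\le L$. By (15), the second is $\tilde O(\sqrt{L/\ell}+L^{-1/2})$ for the best $j$. Take $L=\lceil\ell^{1/4}\rceil$. ∎

### A.3 The equations for $Q$ and $V$

Call a random vector $\chi$ *spread* if $v'\chi=O_\ell(1)$ uniformly over fixed unit vectors $v$. Each $z_t$ is spread. If $\chi$ and $\zeta$ are spread and jointly independent of a matrix $M$, the singular value decomposition of $M$ gives

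$$\|M\|_1=O_\ell(a)\quad\Longrightarrow\quad\chi'M\zeta=O_\ell(a). \tag{16}$$

This bound does not involve $p$.

Write (2) as $F=\mathcal F(Q)$ and $Q=\mathcal Q(F)=\mathrm E_RQ_R(F)$, where $Q_R(F)=S_R(S_R'FS_R)^{-1}S_R'$. Both maps reverse the semidefinite order. Write (5) as $V=V_0+\mathcal L(V)$, with $\mathcal L$ linear. Put $\delta=T^{-1/4}$.

**Lemma 4** *Suppose $Q_0\succeq0$, $\operatorname{tr}Q_0=O_\ell(1)$ and $\|\mathcal Q(\mathcal F(Q_0))-Q_0\|_1=O_\ell(T^{-1/2})$. For large $T$, (2) has a unique solution with $F$ positive definite, and*
$$\|Q-Q_0\|_1=O_\ell(\delta),\qquad F^{-1}=O_\ell(1/T).$$
*Equation (5) has a unique symmetric solution, and every symmetric $V_1$ satisfies*

$$\|V_1-V\|_1=O_\ell\big(\|V_1-V_0-\mathcal L(V_1)\|_1\big). \tag{17}$$

*Proof.* Let $M\succeq0$ have trace $O_\ell(1)$, and put $\tau_b=2+\operatorname{tr}(Z_bMZ_b')=O_\ell(1)$. For a unit vector $v$,
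$$T^2=\Big(\sum_b\mathrm E\|Z_bv\|^2\Big)^2\le\sum_b\mathrm E\big[\|Z_bv\|^2\tau_b^{-2}\big]\sum_b\mathrm E\big[\|Z_bv\|^2\tau_b^2\big].$$
The last sum is $O_\ell(T)$, so

$$\sum_b\mathrm E\big[Z_b'(2I+Z_bMZ_b')^{-2}Z_b\big]\succeq\ell^{-C}T\,I. \tag{18}$$

In particular, $\ell^{-C}TI\preceq\mathcal F(M)\preceq TI$. It follows that $Q_R(\mathcal F(M))$ has norm $O_\ell(1/T)$ and trace $O_\ell(1)$. Also, by (16), for $M,M_1\succeq0$,

$$\mathcal F(M)-\mathcal F(M_1)=O_\ell(T\|M-M_1\|_1). \tag{19}$$

*Existence.* The map $\Psi=\mathcal F\circ\mathcal Q$ is continuous and preserves order. For positive definite $F_1$ and $u>0$, with $K_b=Z_b\mathcal Q(F_1)Z_b'$,

$$\Psi(uF_1)=u\Psi(F_1)-u(u-1)\sum_b\mathrm E\big[Z_b'(I+K_b)^{-1}(uI+K_b)^{-1}Z_b\big]. \tag{20}$$

Take $F_1=F_0:=\mathcal F(Q_0)$ and $u=1\pm\delta$. By (19), $\Psi(F_0)-F_0=O_\ell(T^{1/2})$. By (18), the last term of (20) is definite, with eigenvalues of size at least $\ell^{-C}T^{3/4}$.

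Hence $\Psi$ maps the order interval $[(1-\delta)F_0,(1+\delta)F_0]$ into itself. Its iterates from the upper end decrease to a fixed point $F$. Then $Q=\mathcal Q(F)$ lies between $\mathcal Q(F_0)/(1+\delta)$ and $\mathcal Q(F_0)/(1-\delta)$, which gives the stated bounds.

*Uniqueness.* Let $F_1,F_2$ be positive definite fixed points, and let $u$ be minimal with $F_2\preceq uF_1$. If $u>1$, then $F_2\preceq\Psi(uF_1)$, which by (20) is strictly below $uF_1$. This contradicts minimality. So $F_2\preceq F_1$, and equality follows by symmetry.

*The equation for $V$.* The matrix $F^{1/2}QF^{1/2}$ is an average of orthogonal projections, so $QFQ\preceq Q$. With $N_b=Z_b'\Omega_b^{-1}Z_b$, (18) gives
$$\sum_b\mathrm E[N_bQFQN_b]\preceq\sum_b\mathrm E[N_bQN_b]=F-\sum_b\mathrm E[Z_b'\Omega_b^{-2}Z_b]\preceq(1-\ell^{-C})F.$$
For $M\succeq0$, we thus have $\mathcal L(M)\succeq0$ and $\operatorname{tr}(F\mathcal L(M))\le(1-\ell^{-C})\operatorname{tr}(FM)$.

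Splitting $F^{1/2}MF^{1/2}$ into its positive and negative parts shows that $\mathcal L$ contracts the norm $\|F^{1/2}MF^{1/2}\|_1$ on symmetric matrices by the same factor. Existence, uniqueness and (17) follow. ∎

### A.4 Proof of Theorem 1

Steps 1–4 concern the independent-block process. Write $G=G_{H_0}$, $\hat\beta=\beta_{H_0}$ and $\bar G=\mathrm EG$, where the expectation includes $R$. A subscript $-b$ denotes omission of block $b$. With $\hat\Omega_b=I+Z_bG_{-b}Z_b'$ and $r_b=Y_b-Z_b\hat\beta$, (11) gives

$$Z_bG=\hat\Omega_b^{-1}Z_bG_{-b},\qquad r_b=\hat\Omega_b^{-1}(Y_b-Z_b\hat\beta_{-b}),\qquad \hat\beta-\hat\beta_{-b}=G_{-b}Z_b'r_b. \tag{21}$$

In particular, $r_b=O_\ell(1)$ and $\hat\beta-\hat\beta_{-b}=O_\ell(T^{-1/2})$.

**Step 1: concentration.** Let $\chi,\zeta$ be spread and jointly independent of $R$ and the blocks other than $b$. We claim that

$$\chi'(G_{-b}-\bar G)\zeta=O_\ell(T^{-1/2}). \tag{22}$$

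Deleting one block, or one column of $R$, changes $G$ or $G_{-b}$ by a matrix of rank at most $2\ell$ and norm $\tilde O(1/T)$. The change therefore has trace norm $O_\ell(1/T)$. In particular, we may replace $\bar G$ by $\mathrm EG_{-b}$ in (22).

Condition on $(\chi,\zeta)$, and reveal the columns of $R$ and then the blocks one at a time. Each martingale difference of $\chi'G_{-b}\zeta$ is a conditional expectation of the change caused by redrawing one column or block. For random subsets, we list the predictors in random order, and redraw column $j$ by exchanging position $j$ with a uniform position in $\{j,\dots,p_x\}$.

The original and redrawn configurations have the same law. They either give the same matrix or agree after deletion of that column or block. By (16), each of the at most $2T$ differences $d_j$ is therefore $O_\ell(1/T)$. Burkholder's inequality, $(\mathrm E|\sum_jd_j|^q)^{2/q}\le C_q\sum_j(\mathrm E|d_j|^q)^{2/q}$ for $q\ge2$, proves (22).

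**Step 2: $\bar G$ nearly solves (2).** We have $\operatorname{tr}\bar G=\tilde O(1)$. Write $\bar F=\mathcal F(\bar G)=\sum_b\bar F_b$ and $\bar Q_R=Q_R(\bar F)$, so that $\bar F_b=O_\ell(1)$ and $\bar Q_R=O_\ell(1/T)$.

Combine the identity $\bar Q_R-G=\bar Q_R(I+Z'Z-\bar F)G$ with (21). For any fixed $A$ with $\|A\|\le1$,

$$\operatorname{tr}\big[A(\mathcal Q(\bar F)-\bar G)\big]=\sum_b\mathrm E\Big[\operatorname{tr}\big(\hat\Omega_b^{-1}Z_bG_{-b}A\bar Q_RZ_b'\big)-\operatorname{tr}\big(A\bar Q_R\bar F_bG\big)\Big]+O_\ell(1/T).$$

By (16), $Z_bG_{-b}A\bar Q_RZ_b'=O_\ell(1/T)$. By (22), replacing $\hat\Omega_b$ with $I+Z_b\bar GZ_b'$ therefore costs $O_\ell(T^{-3/2})$ per block.

Integrating out block $b$ then turns the first trace into $\operatorname{tr}(A\bar Q_R\bar F_bG_{-b})$, which differs from the second by $O_\ell(T^{-2})$. Summing over $b$ and maximizing over $A$ gives $\|\mathcal Q(\bar F)-\bar G\|_1=O_\ell(T^{-1/2})$.

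Lemma 4 now applies with $Q_0=\bar G$, which proves existence and uniqueness. Put $Q_R=Q_R(F)=O_\ell(1/T)$. For $\chi,\zeta$ as in Step 1,

$$\chi'(G_{-b}-Q)\zeta=O_\ell(\delta),\qquad\chi'(Q_R-Q)\zeta=O_\ell(\delta). \tag{23}$$

The second bound follows from the martingale argument of Step 1, applied to the columns alone. By (21) and (23),

$$r_b=r_b^\circ+O_\ell(\delta),\qquad r_b^\circ=\Omega_b^{-1}\big(U_b-Z_b(\hat\beta_{-b}-\beta^*)\big). \tag{24}$$

**Step 3: mean and covariance of the coefficients.** Put $F_b=\mathrm E[Z_b'\Omega_b^{-1}Z_b]$ and $h_b=\mathrm E[Z_b'\Omega_b^{-1}Y_b]$, both $O_\ell(1)$, and $h=\sum_bh_b$. Then $\beta^*=Qh=O_\ell(1)$.

The normal equations give $Q_R\sum_bZ_b'r_b=Q_R\hat\beta$, and we have $Q_RF\hat\beta=\hat\beta$. Therefore

$$\hat\beta-Q_Rh=\sum_bQ_Rm_b+O_\ell(1/T),\qquad m_b=Z_b'r_b-h_b+F_b\hat\beta. \tag{25}$$

Given all random subspaces and the other blocks, $Z_b'r_b^\circ$ has mean $h_b-F_b\hat\beta_{-b}$. If $v_b=O_\ell(1)$ is a function of these conditioning variables, then

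$$\mathrm E[v_b'Q_Rm_b]=\mathrm E\big[(Z_bQ_Rv_b)'(r_b-r_b^\circ)\big]+\mathrm E\big[v_b'Q_RF_b(\hat\beta-\hat\beta_{-b})\big]=O_\ell(\delta/T). \tag{26}$$

Taking $v_b$ to be a fixed unit vector and summing over $b$ gives $\mathrm E\hat\beta-\beta^*=O_\ell(\delta)$.

Let a tilde refer to a second, independent draw $\tilde R$, applied to the same data. Define
$$\hat V=\mathrm E\big[(\hat\beta-\beta^*)(\tilde\beta-\beta^*)'\big].$$
This is the second moment matrix of $\mathrm E_R\hat\beta-\beta^*$, so it is symmetric.

Fix $A$ with $\|A\|\le1$, and put $v=A'(\tilde\beta-\beta^*)$. The vector $Q_Rh-\beta^*$ has mean zero and is independent of $v$. Hence $\operatorname{tr}(A\hat V)=\mathrm E[v'(\hat\beta-Q_Rh)]$.

By (21), $v=v_b+A'\tilde G_{-b}Z_b'\tilde r_b$, where $v_b=A'(\tilde\beta_{-b}-\beta^*)$. Insert this into (25). The part $v_b$ is covered by (26). The product $(v-v_b)'Q_R(F_b\hat\beta-h_b)$ is $O_\ell(T^{-3/2})$. What remains is

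$$\operatorname{tr}(A\hat V)=\sum_b\mathrm E\big[\tilde r_b'Z_b\tilde G_{-b}AQ_RZ_b'r_b\big]+O_\ell(\delta). \tag{27}$$

For $s,t$ in block $b$, apply the first bound of (23) to $\tilde G_{-b}$, with $\chi=z_s$ and $\zeta=TAQ_Rz_t$. Then apply the second bound with $\chi=TA'Qz_s$ and $\zeta=z_t$. This gives
$$Z_b\tilde G_{-b}AQ_RZ_b'=Z_bQAQZ_b'+O_\ell(\delta/T),$$
where the leading term is $O_\ell(1/T)$.

By (24), we may also replace $r_b,\tilde r_b$ in (27) with $r_b^\circ,\tilde r_b^\circ$. The vectors $\hat\beta_{-b}-\beta^*$ and $\tilde\beta_{-b}-\beta^*$ are independent of block $b$. Their means are $O_\ell(\delta)$, and their cross moment is within $O_\ell(T^{-1/2})$ of $\hat V$ in trace norm. Integrating them out yields
$$\operatorname{tr}(A\hat V)=\operatorname{tr}\big[A(V_0+\mathcal L(\hat V))\big]+O_\ell(\delta).$$
Maximizing over $A$ and using (17), we obtain $\|\hat V-V\|_1=O_\ell(\delta)$.

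**Step 4: the forecast.** By (21), (23) and (24),
$$z_T'\hat\beta=z_T'\hat\beta_{-n}+z_T'G_{-n}Z_n'r_n=y^*_{T+1}+z_T^{*\prime}(\hat\beta_{-n}-\beta^*)+O_\ell(\delta).$$

Average over $R$. The vector $\mathrm E_R\hat\beta_{-n}-\beta^*$ is independent of block $n$ and row $T$. Its mean is $O_\ell(\delta)$, and its second moment is within $O_\ell(\delta)$ of $V$ in trace norm. Since $z_T^*$ is spread, for $X\in\{y_{T+1},y^*_{T+1}\}$,

$$\mathrm E(\hat y_{T+1}-X)^2=\mathrm E(y^*_{T+1}-X)^2+\mathrm E[z_T^{*\prime}Vz_T^*]+O_\ell(\delta). \tag{28}$$

**Step 5: return to the original process.** The two expectations on the right of (28) are the same under both processes. Lemma 2 gives $\hat y_{T+1}=\tilde O(1)$ under both. Since $V\succeq0$, (28) with $X=y_{T+1}$ then shows that $\mathrm E(y^*_{T+1})^2=\tilde O(1)$.

By Lemma 3, deleting the gaps changes the left side of (28) by $\tilde O(\ell^{-1/8})$ under either process. After deletion, the left side involves only rows outside $D$, so coupling makes its two values agree up to a negligible error. For small $\kappa_0$, the total error is $O(\ell^{-1/9})$. ∎

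### A.5 Proof of Lemma 1

Fix $R$ and $H$. Let $X_1$ contain the regressors $c_t$, $t\in H$, and let $X_2$ contain the other regressors of the subspace. Standardize each group separately by its average second moment matrix. The proof of the last bound in (12) uses only A1–A2, so $X_2=\tilde O(\sqrt T)$.

Let $s\sqrt T$ be the smallest distance between $X_2a$, over unit vectors $a$, and the column space of $X_1$. For fixed $a$, the conditional density of $X_2a$ given $\mathcal C$ is at most $\Delta^{|H|}$. For $\mathcal C$-measurable $m$, the volume of a Euclidean ball then gives
$$\Pr(\|X_2a-m\|\le3x\sqrt T)\le(Kx)^{|H|},$$
with $K\ge1$ depending only on $\Delta$.

Let $x\le1/K$ and $B=x^{-\eta/2}$. Take an $x/B$-net of the unit sphere for $a$. For $m$, take an $x\sqrt T$-net of the ball of radius $B\sqrt T$ in the column space of $X_1$. There are at most $(3B/x)^d$ pairs, so
$$\Pr(s\le x,\ \|X_2\|\le B\sqrt T)\le(3B/x)^d(Kx)^{|H|}\le(3Kx^{\eta/2})^T.$$

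By Markov's inequality, $\Pr(\|X_2\|>B\sqrt T)=O(T^\epsilon x^{q\eta/2})$ for all $q$ and $\epsilon$. Integrating these tails gives $1/s=\tilde O(1)$.

Finally, if $u=X_1a_1+X_2a_2$, then $\|a_2\|\le\|u\|/(s\sqrt T)$ and $\|X_1a_1\|\le\|u\|+\|X_2\|\|a_2\|$. Since $c_t$ satisfies A3, the supremum of $(\|a_1\|+\|a_2\|)\sqrt T/\|u\|$ is $\tilde O(1)$. The $\Sigma$-norm of the coefficient vector is at most $\|a_1\|+\|a_2\|$, so A3 follows. ∎

### A.6 Proof of Corollary 1

Let $M=\mathrm E_RP$. Then $0\preceq M\preceq I$, $\operatorname{tr}M=d$ and $Q\preceq\ell^CM/T$. By (17) with $V_1=0$,
$$\|V\|_1=O_\ell(\operatorname{tr}V_0),\qquad \operatorname{tr}V_0=\sum_b\mathrm E\|QZ_b'\Omega_b^{-1}U_b\|^2=O_\ell(T\operatorname{tr}Q^2)=O_\ell(\operatorname{tr}M^2/T).$$

In the original coordinates, $\mathrm E_R[S_R(S_R'S_R)^{-1}S_R']=\operatorname{diag}(I,\frac k{p_x}I)$ for both methods. Hence
$$M\preceq\lambda_{\min}(\Sigma)^{-1}\,\Sigma^{1/2}\operatorname{diag}\big(I,\tfrac k{p_x}I\big)\Sigma^{1/2}.$$
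At most $p_w+r$ eigenvalues of $M$ therefore exceed $\Delta k/p_x$, and
$$\operatorname{tr}M^2\le p_w+r+\Delta kd/p_x=O(T^{1-c}).$$
The claim follows from (7) and (16). ∎

### A.7 Proofs of Theorem 2 and Corollary 2

**The assumptions.** We use the coordinates $(\bar w_t',e_t')'$ in place of $z_t$. Their average second moment matrix is block diagonal, with eigenvalues bounded away from zero and infinity. Standardizing therefore affects only constants.

In these coordinates, the regression subspace is
$$\mathcal S_R=\{(a,\Lambda'Rv,Rv):a\in\mathbb R^{p_w},\ v\in\mathbb R^k\}.$$
It has bounded codimension in the subspace $\mathcal S_R^+$ that uses all of $\bar w_t$ together with $R'e_t$.

Absolute regularity coefficients are subadditive over independent processes, so A1 holds with $g=\lceil\log^2T\rceil$. Given the common variables, $a'e_t$ is Gaussian with variance $\|a\|^2\|\pi_t\|^2$, which gives A2.

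By B2, the eigenvalues of $C_b$ are bounded away from zero, and hence so is $k/T$. Jensen's inequality, applied to $x\mapsto\lambda x/(1+\lambda x)$, bounds $k/T$ away from one. The variance of $a'e_t$, given the common variables and its own past, is at least $(1-\varrho_1^2)\|a\|^2/\Delta^2$. Lemma 1 thus gives A3 for $\mathcal S_R^+$, and hence for $\mathcal S_R$. So Theorem 1 applies.

**The matrix $Q$.** Take $Q_0=\operatorname{diag}(0,\lambda I/p_x)$. Then $Z_bQ_0Z_b'=\lambda\hat C_b$, where $\hat C_b$ averages $p_x$ conditionally independent outer products. Hence $\hat C_b=C_b+O_\ell(T^{-1/2})$.

The law of the data and the matrices $\hat C_b$ are invariant under signed permutations of the series $e_i$. Consequently $F_0=\mathcal F(Q_0)=\operatorname{diag}(F_w,\phi I)$, with
$$\phi=\sum_b\mathrm E\operatorname{tr}\big[\hat C_b(I+\lambda\hat C_b)^{-1}\big]=k/\lambda+O_\ell(T^{1/2}).$$

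For the subspaces $\mathcal S_R^+$, the mean of $Q_R(F_0)$ is $\operatorname{diag}(F_w^{-1},kI/(\phi p_x))$. Passing to $\mathcal S_R$ changes each $Q_R(F_0)$ by a matrix of bounded rank and norm $O_\ell(1/T)$. So $Q_0$ meets the conditions of Lemma 4, and $\|Q-Q_0\|_1=O_\ell(\delta)$.

**The coefficients.** Let $\beta_0=(\bar\beta',0')'$. The same symmetry, together with (19) and its analogue for $h$, gives $F^{-1}h=\beta_0+O_\ell(\delta)$. The matrix $Q_RF$ is a projection on $\mathcal S_R$ with norm $O_\ell(1)$. Therefore
$$\beta^*-\beta_0=O_\ell\big(\delta+\mathrm E_R\operatorname{dist}(\beta_0,\mathcal S_R)\big).$$

To bound the distance, we use the type of test vector that appears in the proof of BN's Theorem 1. Let $\bar\beta_f$ be the factor part of $\bar\beta$, and take
$$u=cRR'\Lambda(\Lambda'\Lambda)^{-1}\bar\beta_f,$$
where $c=p_x/k$ for subsets and $c=1/k$ for projections. By B3, $\Lambda'u$ is an average of $k$ terms with mean $\bar\beta_f$ and variance $O(\|\bar\beta_f\|^2)$. These terms are independent or sampled without replacement. Also $\mathrm E\|u\|^2=O(\|\bar\beta_f\|^2/k)$.

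The mean distance is thus $O_\ell(T^{-1/2})$, and $\beta^*=\beta_0+O_\ell(\delta)$. By (16), it follows that $\psi=\bar\psi+O_\ell(\delta)$ and $y^*_{T+1}=y^K_{T+1}+O_\ell(\delta)$.

**The variance.** We have $\lambda^2\Gamma_b^{-1}C_b\Gamma_b^{-1}\preceq\lambda\Gamma_b^{-1}$, and $\bar\beta$ minimizes $\sum_b\mathrm E[\bar U_b'\Gamma_b^{-1}\bar U_b]$. The numerator of $\nu$ is therefore at most $\lambda\mathrm E\|Y\|^2=O(T)$. The denominator is at least $p_x-k-1$, so $\nu=O(T/p_x)$.

The vector $\bar\psi$ minimizes $\lambda(C_{TT}-2v'C_{nT}+v'C_nv)+\|v\|^2$ over $v$. Comparison with $v=0$ gives $\omega\le\nu\,\mathrm EC_{TT}=O(T/p_x)$.

Take $V_1=\operatorname{diag}(0,\nu I/p_x)$. Replacing $(Q,\beta^*)$ by $(Q_0,\beta_0)$ changes $V_0+\mathcal L(V_1)$ by $O_\ell(\delta)$ in trace norm. To see this, test against $A$ with $\|A\|\le1$. The factor $Z_bQAQZ_b'=O_\ell(1/T)$ changes by $O_\ell(\delta/T)$, and the other factors change by $O_\ell(\delta)$.

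After this replacement, symmetry makes the matrix equal to $\operatorname{diag}(0,\nu_1I/p_x)$. With $\hat\Gamma_b=I+\lambda\hat C_b$,
$$\nu_1=\frac{\lambda^2}{p_x}\sum_b\mathrm E\operatorname{tr}\big[\hat C_b\hat\Gamma_b^{-1}(\bar U_b\bar U_b'+\nu\hat C_b)\hat\Gamma_b^{-1}\big]=\nu+O_\ell(T^{-1/2}),$$
by the definition of $\nu$. Hence $\|V-V_1\|_1=O_\ell(\delta)$ by (17), and $\mathrm E[z_T^{*\prime}Vz_T^*]=\omega+O_\ell(\delta)$. Substitution into (6) and (7) proves Theorem 2. ∎

**Proof of Corollary 2.** Given the path of $(\bar w_t,\pi_t)$, the errors $y_{t+1}-\bar w_t'\beta$ are centered Gaussian, with covariance $\sigma^2\Gamma_b$ on block $b$. Thus $\bar\beta=\beta$, and $y^K_{T+1}$ is the conditional mean of $y_{T+1}$ given this path and $Y_n$.

Since $\ell\to\infty$, stationarity and martingale convergence show that its MSFE tends to that of the conditional mean given the path and the infinite past of $y$. Given the path, the predictors $x$ are independent of $y$ and add no information. Finally, $\omega\to0$ because $p_x/T\to\infty$. ∎
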